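# The Optimal Training Time of Parallel-Sequential Federated Learning on Every Training Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL) runs several sequences of clients side by side and combines their results. Its width, sequence length and client sampling have so far been tuned against an upper bound for one algorithm. We determine the shortest training time that any algorithm can achieve for smooth convex clients, up to logarithmic factors in time and a constant factor in accuracy. The result holds for every parallel width, every profile of client training times, every metric of latencies between sequences, and all levels of data heterogeneity and gradient noise. A single algorithm attains the optimum on all these structures, and its iterates depend on the system only through the ranking of the clients by speed. The matching lower bound covers all randomized asynchronous algorithms. As consequences, we obtain the optimal width in closed form, and we show that stragglers delay training by the root mean square of the training times. We also find a threshold: with exact client gradients, latency is free when the number of sequences within a given latency grows at least linearly.**

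***Index Terms*—Sequential Federated Learning, Time Complexity, Heterogeneity, Lower Bounds.**

## I. Introduction

Federated learning has two classical training modes. In Parallel FL (PFL), clients work from a common model and an aggregator combines their results [2]. In Sequential FL (SFL), a model travels from client to client [3]. Zhou et al. [1] joined the two modes in PSFL. They asked which training structure and which client sampling minimize the time needed to reach a target loss.

Their answer optimizes an upper bound for averaged SGD. It does not say whether a different algorithm would be much faster, or would prefer a different structure. We answer the question over all algorithms.

Table I shows the simplest case. There are $N$ clients with exact gradients, each needs time $t$, and an aggregation takes time $h$ with $t\le h\le Nt$. The parameter $\kappa=LD^2/\epsilon$ is large.

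TABLE I. TRAINING TIME, UP TO LOGARITHMIC FACTORS.

| Best SFL method | Any PFL method | Best method of width $W$ |
|---|---|---|
| $t\sqrt{N\kappa}$ | at least $h\sqrt\kappa$ | $\sqrt{ht\kappa}+t\sqrt{N\kappa}/W$ |

The general case poses two challenges.

First, there is no single natural round length. Slow clients should be waited for rarely, and fast clients often. Nearby sequences supply small batches quickly, while distant ones supply large batches late. An optimal method must use all these time scales together.

Second, different parts of a structure can be good at different scales, and an algorithm may move its work between them. Proving one lower bound per scale is therefore not enough. One instance must force all scales to be served at the same place.

Our contributions are as follows:

- We give a formula for the optimal training time of every training structure (Theorem 1).
- We design an accelerated multilevel algorithm that attains it. The algorithm stores no state on clients.
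- We prove the matching lower bound with one hidden chain that interleaves links of all scales.
- We derive the optimal width, the price of stragglers, and the condition under which latency is free.

## II. Related Works

**Equal training times.** With one sequence and exact gradients, the optimal number of client queries at high accuracy is about $N+\sqrt{N\kappa}$ [8], [9]. The lower bounds of [4] apply to any dependency graph, but they depend only on its depth and size. For a uniform synchronization barrier, Woodworth et al. [5] settled the effect of gradient noise. Distributed SVRG [7] combines parallel reference gradients with sequential steps. Novoselov et al. [6] obtained the minimax rate for a uniform barrier with reusable, interpolating samples. Their result corresponds to the term $\sqrt{ht\kappa}$ in Table I, and it is the closest to ours.

**Unequal training times.** Tyurin and Richtárik [10] introduced minimax time complexity with all workers running at once. For heterogeneous data, the lower bounds of [10], [11] charge the slowest time at every iteration. Their hard function sits entirely on the slowest worker, which our assumption of equally smooth clients rules out. For stochastic gradients on a network, [12] gathers minibatches around a pivot worker, and our pooling time adapts that idea. Mohri et al. [13] study unequal query costs for sequential Lipschitz optimization. Gradient sliding [14] and multi-timescale methods [15] query different components at different rates. To our knowledge, no earlier result treats width, unequal times and latency together.

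**Techniques.** Our algorithm builds on nested variance reduction [16], negative momentum [9], random refreshes [17] and continuous-time acceleration [18]. Our lower bound uses randomly rotated chains with randomly owned links [6], [8] and randomly masked links [5], [19].

## III. Framework and Problem Formulation

### A. The Training Framework

Client $n\in\{1,\dots,N\}$ has a loss $F_n$ on $\mathbb R^d$, and the global loss is $F=\frac1N\sum_nF_n$. A *job* asks client $n$ for one stochastic gradient at one point. It takes a known time $t_n$, which includes the hand-off to the next client. We number the clients from slowest to fastest, so that $t_1\ge\dots\ge t_N>0$.

**Definition 1 (Training Structure).** *A training structure is a set $\mathcal W$ of $W$ sequences with a pseudo-metric $h$, called the latency. Any sequence may call any client. Each sequence and each client handles one job at a time. A job that sequence $w$ finishes at time $s$ is visible to sequence $w'$ from time $s+h(w,w')$ onward.*

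An *algorithm* decides when each sequence starts a job, on which client, and at which point. Each decision may depend on a shared random seed and on all jobs visible to that sequence. At a deadline $T$, a designated sequence $c_0$ outputs a model $\hat x$.

The *past* of a job, or of the output, is the set of jobs visible when it starts. By the triangle inequality, this relation is transitive. Induction on time then gives *causality*: changing replies outside the past of a job changes neither that job nor its past.

SFL is the case $W=1$. PSFL with aggregation time $h$ is an algorithm on the structure whose sequences are all at distance $h$. Tiers of aggregators give tree metrics.

### B. Problem Formulation

**Assumption 1.** *Each $F_n$ is convex and $L$-smooth, and $F$ has a minimizer $x^*$ with $\|x^*\|\le D$.*

**Assumption 2.** *Each reply uses fresh randomness, has mean $\nabla F_n(x)$, and has variance at most $\sigma^2$.*

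**Assumption 3.** $\frac1N\sum_n\|\nabla F_n(x^*)\|^2\le B$.

These are the assumptions on the losses made in [1]. We study their time-minimization problem over all algorithms:

$$\textbf{P1:}\qquad T^*(\epsilon)=\inf\Big\{T:\ \text{some algorithm with deadline }T\text{ has }\ \mathbb E F(\hat x)-F(x^*)\le\epsilon\Big\}.$$

The guarantee must hold for every instance satisfying Assumptions 1–3, in every dimension.

## IV. Time Complexity Analysis

Write

$$\kappa=\frac{LD^2}{\epsilon},\qquad \beta=\frac{BD^2}{\epsilon^2},\qquad \nu=\frac{\sigma^2D^2}{\epsilon^2},\qquad \Lambda=\log_2(2NW\kappa),$$

and assume $\kappa\ge4$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. The symbol $\tilde\Theta$ also hides powers of $\Lambda$.

**Definition 2 (Pooling Time).** *Let $h_c(u)$ be the distance from $c$ to its $u$-th nearest sequence, so that $h_c(1)=0$. Define*

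$$P_{c,j}(m)=\min_{1\le u\le\min\{W,j\}}\Big[h_c(u)+t_j\Big\lceil\frac{\max\{m,1\}}{u}\Big\rceil\Big].\tag1$$

This is roughly the time that $c$ needs to collect $m$ replies from $j$ clients of training time $t_j$.

**Definition 3 (Demands).** *Let $\mathcal J$ be the set of powers of two $j\le N$ for which $q=j/N$ satisfies $q(\kappa+\beta)\ge1$. A demand is a triple $(j,m,p)$ with $j\in\mathcal J$, of one of three types:*

- *Type I: $m=\min\{j,\,q(\kappa+\beta)\}$ and $p=1$.*
- *Type II: $m\ge1$ is a power of two with $m\le\min\{j,\,q\kappa\}$, and $p=\sqrt{q\kappa/m}$.*
- *Type III: $p=1+\sqrt{q\kappa}$ and $m=q^2\nu/p$.*

A demand asks for $p$ consecutive poolings of $m$ replies each. Type I covers enough clients, type II resolves their curvature, and type III averages their noise. The demands do not depend on the training structure. Set

$$\mathcal T=\min_{c\in\mathcal W}\ \max_{\text{demands }(j,m,p)}\ p\,P_{c,j}(m).\tag2$$

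**Theorem 1.** *For every training structure and all training times,*

$$T^*(C\epsilon)\le C\Lambda^6\,\mathcal T\qquad\text{and}\qquad T^*(\epsilon/32)\ge\frac{\mathcal T}{C\Lambda^5}.$$

Section V proves the upper bound, and Appendix B proves the lower bound. The slack in accuracy appears because $\mathcal T$ can jump when a very slow client starts to matter. Both proofs use the following facts.

**Lemma 1.**

*(a) $P_{c,j}$ is nondecreasing, and $P_{c,j}(am)\le\lceil a\rceil P_{c,j}(m)$ for $a>0$.*

*(b) $P_{c',j}(m)\le P_{c,j}(m)+h(c,c')$.*

*(c) Let $\tau<P_{c,j}(m)/8$. The sequences within distance $\tau$ of $c$ can run at most $m/4$ jobs on clients $1,\dots,j$ inside a time window of length $\tau$.*

*Proof.* Parts (a) and (b) follow directly from (1). For (c), let $u$ be the smaller of $j$ and the number of these sequences. At most $u\lfloor\tau/t_j\rfloor$ jobs fit in the window. If this number were at least $\max\{m/4,1\}$, then $P_{c,j}(m)\le4P_{c,j}(m/4)\le8\tau$, a contradiction. □

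For the PSFL structure, (2) has a closed form. Let $t_{(p)}=(\frac1N\sum_nt_n^p)^{1/p}$.

**Corollary 1.** *Suppose that all sequences are at distance $h$ and that $\kappa\ge128N$. Then $T^*(\epsilon)=\tilde\Theta(T_{\rm opt}+T_{\rm noise})$, where*

$$T_{\rm opt}=\sqrt\kappa\,\Big[t_{(2)}+\frac{\sqrt N\,t_{(1)}}{W}+\min\Big\{\sqrt N\,t_{(1)},\ \sqrt{h\,t_{(1)}}\Big\}\Big],\tag3$$

$$T_{\rm noise}=\nu\Big[\frac{t_{(1/2)}}{W}+\frac{t_{(1)}}{N}\Big]+\max_{j\in\mathcal J}\ \min\Big\{t_jq^2\nu,\ h\sqrt{q\kappa}\Big\}.\tag4$$

*Proof.* Here $\mathcal J$ contains every power of two up to $N$. Replacing $\epsilon$ by $\epsilon/C$ or $32\epsilon$ changes $\mathcal T$ by a constant factor, so it suffices to evaluate $\mathcal T$. For $m\ge1$,

$$P_{c,j}(m)\asymp\frac{t_jm}{\min\{W,j\}}+\min\{t_jm,\ h+t_j\}.$$

Maximizing over $m\le j$, type II gives

$$\sqrt\kappa\,\Big[t_j\sqrt q+\frac{\sqrt N\,t_jq}{W}+\min\big\{\sqrt N\,t_jq,\sqrt{h\,t_jq}\big\}\Big]$$

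up to a constant, and it dominates type I. Type III gives

$$t_j\sqrt{q\kappa}+\frac{t_jq^2\nu}{W}+\frac{t_jq\nu}{N}+\min\{t_jq^2\nu,\ h\sqrt{q\kappa}\}.$$

Finally, splitting the clients into dyadic ranges shows that $\max_jt_j^pq\le t_{(p)}^p\le\Lambda\max_jt_j^pq$. □

## V. Framework Design

### A. Rank-Based Partitioning and Sampling

For $j=1,2,4,\dots$ with $2j-1\le N$, let the class $\mathcal C_j$ consist of clients $j,\dots,2j-1$. Extend the last class up to client $N$. Then $j\le|\mathcal C_j|<3j$, and every member needs time at most $t_j$.

We keep only the classes with $j\in\mathcal J$. There are at most $\Lambda$ of them, and the last class is kept because $\kappa\ge4$. Define

$$H_j=\frac1N\sum_{n\in\mathcal C_j}F_n,\qquad H=\sum_{\text{kept }j}H_j,\qquad \mu=\frac{\epsilon}{D^2}.$$

Let $A=C_0\Lambda^3$ for a large absolute constant $C_0$. Let $K_j$ be the least integer with $4^{K_j}\ge A(1+q\kappa)$, and let $K=\max_jK_j$. Class $j$ uses levels $i=0,\dots,K_j$, with batch sizes

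$$b_{j,i}=\Big\lceil\min\big\{|\mathcal C_j|,\ Aq(\kappa4^{-i}+\beta\mathbf 1_{i=0})\big\}+Aq^2\nu\,2^{-i}\Big\rceil.\tag5$$

A *level-$i$ estimate* of $\nabla H_j(x)-\nabla H_j(x')$ is formed as follows:

1. If $b_{j,i}<|\mathcal C_j|$, sample $b_{j,i}$ members of the class uniformly without replacement.
2. Otherwise, round $b_{j,i}$ up to a multiple of $|\mathcal C_j|$ and use every member equally often.
3. Query each selected client at $x$ and at $x'$. Average the differences and multiply by $|\mathcal C_j|/N$.

The estimate is unbiased. At level $0$ there is no second point, which we express by the convention $\nabla H_j(a_{-1})=0$.

### B. The Training Algorithm

Algorithm 1 keeps a model $z$, anchors $a_0,\dots,a_K$, and stored estimates $S_{j,i}$ of $\nabla H_j(a_i)-\nabla H_j(a_{i-1})$. With $\alpha=\frac1{2(K+1)}$ and $\lambda_i=2^{i+1}-\frac32$, its working point is

$$y=\frac{z+\alpha\sum_i\lambda_ia_i}{1+\alpha\sum_i\lambda_i}.\tag6$$

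The algorithm runs in a virtual time that is separate from the wall clock.

> **Algorithm 1: Multilevel Parallel-Sequential Training**
>
> **Initialization.** Set $z$ and all anchors to $0$. Let $S_{j,0}$ be a level-$0$ estimate of $\nabla H_j(0)$, and let $S_{j,i}=0$ for $i\ge1$. Draw independent Poisson clocks of rates $2^i$, $0\le i\le K$, on the virtual interval $[0,4\ln\kappa]$.
>
> **Between rings.** Move $z$ along $\dot z=-z-\mu^{-1}\sum_{j,i}S_{j,i}$. This has a closed form and needs no job.
>
> **When clock $i$ rings.** Compute $y$ from (6) and hold it fixed. Below, $j$ ranges over the classes with $K_j\ge i$.
>
> 1. *Audit.* Form a level-$i$ estimate $U_{j,i}$ of $\nabla H_j(x)-\nabla H_j(a_{i-1})$, where $x=a_i$ if $i<K_j$ and $x=y$ if $i=K_j$.
> 2. *Correct.* Set $z\leftarrow z-(\mu2^i)^{-1}\sum_j(U_{j,i}-S_{j,i})$.
> 3. *Refresh.* Replace $S_{j,i}$ by a new level-$i$ estimate of $\nabla H_j(y)-\nabla H_j(a_{i-1})$. Set $S_{j,i'}\leftarrow0$ for $i'>i$, and set $a_{i'}\leftarrow y$ for $i'\ge i$.
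>
> **Output.** $\hat x=\frac1{K+1}\sum_ia_i$.

A stored estimate is used for a while, so its error is correlated with $z$. The audit cancels this error in expectation. This is what allows all levels to run in a single loop.

**Theorem 2.** *Algorithm 1 satisfies $\mathbb EF(\hat x)-F(x^*)\lesssim\epsilon$.*

The proof is in Appendix A. The iterates depend on neither $W$ nor $h$. The training structure only determines who computes each batch.

### C. Bound for the Total Training Time

**Theorem 3.** *Algorithm 1 can be scheduled with expected training time $O(\Lambda^6\mathcal T)$.*

*Proof.* Keep the state at a sequence $c$ that attains (2), and compute the estimates one after another. Write $P=P_{c,j}$. To collect $b$ replies, use the $u$ nearest sequences, where $u$ attains (1). They run $\lceil b/u\rceil$ slots of length $t_j$. Since $u\le|\mathcal C_j|$, listing the selected clients cyclically avoids conflicts. Including the latency in both directions, this takes time at most $2P(b)$.

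We claim that $2^iP(b_{j,i})\lesssim A\mathcal T$. By Lemma 1(a), it suffices to treat the terms of (5) separately. Let $p=1+\sqrt{q\kappa}$, so that $2^i\le Ap$. The type III demand gives $pP(1)\le pP(q^2\nu/p)\le\mathcal T$.

- For the noise term, $2^iP(Aq^2\nu2^{-i})\le2^i\lceil Ap2^{-i}\rceil P(q^2\nu/p)\le2A\mathcal T$.
- If $q\kappa4^{-i}<1$, then $2^iP(Aq\kappa4^{-i})\le(2^i+Aq\kappa2^{-i})P(1)\le2A\mathcal T$.
- If $q\kappa4^{-i}\ge1$, let $m$ be the largest power of two not exceeding $\min\{j,q\kappa4^{-i}\}$. Then $2^i\le\sqrt{q\kappa/m}$ and the term is $O(Am)$, so a type II demand applies.
- The term containing $\beta$ occurs only for $i=0$, and the type I demand applies.

Clock $i$ rings $4\cdot2^i\ln\kappa$ times on average. Summing over the $O(\Lambda^2)$ pairs $(j,i)$ proves the theorem. □

The length of this schedule depends only on the clocks. Draw them conditioned on the length being at most twice its mean. This event has probability at least $1/2$, so the expected error at most doubles. We obtain a fixed deadline, and hence the upper bound of Theorem 1.

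### D. Training Structure Determination

Assume $\kappa\ge128N$. The following statements hold up to logarithmic factors.

(i) **Case 1: One aggregator, exact gradients.** If $h\ge Nt_{(1)}$, then (3) shows that a single sequence is optimal. Otherwise the time falls in proportion to $1/W$ up to the width

$$W^*=\frac{\sqrt N\,t_{(1)}}{t_{(2)}+\sqrt{h\,t_{(1)}}},$$

and further sequences do not help. With enough width and no latency, the time is $t_{(2)}\sqrt\kappa$. This can be a factor $\sqrt N$ below the time $t_1\sqrt\kappa$ spent by waiting for the slowest client at every step.

For equal times we obtain Table I. A PFL method passes every dependent step through the aggregator, and $\Omega(\sqrt\kappa)$ dependent steps are necessary [4]. At $h=\sqrt N\,t$, the hybrid therefore beats both pure modes by a factor $N^{1/4}$.

(ii) **Case 2: One aggregator, dominant noise.** If $\sigma>0$ and $\epsilon\to0$, the first term of (4) dominates. The optimal width becomes

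$$W^*=N\,t_{(1/2)}/t_{(1)},$$

independently of $h$ and $B$. When training times are very uneven, running a small fraction of the clients at a time is as fast as running all of them.

(iii) **Case 3: General latencies, exact gradients.** Let $t_n=t$ and $W\ge N$. Suppose that $h_c(u)\asymp t\,u^\theta$ for all $c$ and all $u\ge2$, with $\theta>0$ fixed. Then $P_{c,j}(m)\asymp t\,m^{\theta/(1+\theta)}$ for $1\le m\le j$, and Theorem 1 gives

$$T^*(\epsilon)=\tilde\Theta\Big(t\sqrt\kappa\,\max\Big\{1,\ N^{\frac{\theta-1}{2(\theta+1)}}\Big\}\Big).$$

Latency is thus free exactly when $\theta\le1$. A ring of $N$ sequences with latency $t$ per hop is as fast as a structure with no latency, although its diameter is of order $Nt$. A single aggregator with latency $Nt$ gives no speedup over one sequence.

## VI. Conclusion

We determined the optimal training time of parallel-sequential learning for smooth convex clients. It is the time that the best-placed sequence needs to meet a short list of demands. One multilevel algorithm meets this bound on every structure.

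The result has limits. We did not optimize the logarithmic factors or run experiments. The model assumes fixed known training times, unlimited message sizes, and clients that every sequence can call. Structures in which each sequence reaches only some of the clients are not covered.

## Appendix

### A. Proof of Theorem 2

Write $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. For a convex $L'$-smooth function $f$, we use the standard inequality

$$\|\nabla f(x)-\nabla f(x')\|^2\le2L'D_f(x,x').\tag7$$

Let $\Psi=H+\frac\mu2\|\cdot\|^2$, let $x_\mu$ be its minimizer, and let $\Delta=\Psi-\Psi(x_\mu)$.

**Lemma 2.** *We have $\Delta(0)\lesssim\kappa\epsilon$, and for every $x$,*

$$F(x)-F(x^*)\lesssim\Delta(x)+\epsilon,\qquad\frac1N\sum_{n\ \rm kept}\|\nabla F_n(x)\|^2\lesssim B+L\epsilon+L\Delta(x).$$

*Proof.* The dropped clients form a fraction smaller than $2/(\kappa+\beta)$. Hence $E=F-H$ is $2\mu$-smooth, and Cauchy–Schwarz gives $\|\nabla E(x^*)\|\le\sqrt2\,\epsilon/D$.

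Since $\nabla\Psi(x^*)=\mu x^*-\nabla E(x^*)$, strong convexity gives $\Delta(x^*)\le3\epsilon$. Smoothness then gives $\Delta(0)\lesssim\kappa\epsilon$. Strong convexity also gives $\mu\|x-x^*\|^2\le4\Delta(x)+12\epsilon$. Therefore

$$F(x)-F(x^*)\le\Delta(x)+\frac\epsilon2+\frac{\sqrt2\,\epsilon}{D}\|x-x^*\|+\mu\|x-x^*\|^2\lesssim\Delta(x)+\epsilon.$$

For the last claim, apply (7) to each client at the pairs $(x,x_\mu)$ and $(x^*,x_\mu)$. Then use $D_H(\cdot,x_\mu)\le\Delta$ and Assumption 3. □

Let $\rho_{j,i}=D_{H_j}(a_i,y)$ and $\rho_i=\sum_j\rho_{j,i}$. Given the current state, let $v_{j,i}$ be the larger variance of the two estimates that class $j$ would form if clock $i$ rang.

**Lemma 3.**

$$\frac{v_{j,i}}{\mu2^i}\lesssim\frac1A\begin{cases}\epsilon+2^i(\rho_{j,i}+\rho_{j,i-1}),&i\ge1,\\ \epsilon+\Delta(y)+\Delta(a_0),&i=0.\end{cases}$$

*Proof.* Gradient noise contributes $O(q^2\sigma^2/b_{j,i})$, which is $O(\mu2^i\epsilon/A)$ by (5). Client sampling contributes nothing if $b_{j,i}\ge|\mathcal C_j|$. Otherwise $b_{j,i}\ge Aq(\kappa4^{-i}+\beta\mathbf 1_{i=0})$, and sampling contributes at most

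$$\frac{3q}{b_{j,i}}\cdot\frac1N\sum_{n\in\mathcal C_j}\|\nabla F_n(x)-\nabla F_n(x')\|^2.$$

For $i\ge1$, both points lie in $\{y,a_i,a_{i-1}\}$. So (7) bounds the second factor by $4L(\rho_{j,i}+\rho_{j,i-1})$. For $i=0$, the term at $x'$ is absent and Lemma 2 applies. □

We now prove Theorem 2. Let $e_{j,i}=S_{j,i}-\nabla H_j(a_i)+\nabla H_j(a_{i-1})$. Define $V=V_1+V_2+V_3$ by

$$V_1=\frac\mu2\|z-x_\mu\|^2,\qquad V_2=\alpha\sum_i\Delta(a_i),\qquad V_3=3\Lambda\sum_{j,i}\frac{\|e_{j,i}\|^2}{\mu4^i}.$$

Let $\mathcal L$ be the generator of the process, that is, the expected rate of change in virtual time.

*The model.* For each class, the means of the audits telescope: $\sum_{i\le K_j}\mathbb EU_{j,i}=\nabla H_j(y)$. The stored estimates cancel between the flow and the mean corrections. So the total drift of $z$ is $-z-\nabla H(y)/\mu$, and

$$\mathcal LV_1=-\langle\nabla\Psi(y)+\mu(z-y),\,z-x_\mu\rangle+X,\qquad X=\sum_i\frac{\mathbb E\|\sum_j(U_{j,i}-S_{j,i})\|^2}{2\mu2^i}.$$

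Strong convexity, expansion of a square, and (6) give, respectively,

$$-\langle\nabla\Psi(y),y-x_\mu\rangle\le-\Delta(y)-\frac\mu2\|y-x_\mu\|^2,$$

$$-\mu\langle z-y,z-x_\mu\rangle\le-V_1+\frac\mu2\|y-x_\mu\|^2,$$

$$-\langle\nabla\Psi(y),z-y\rangle\le\alpha\sum_i\lambda_i\big(\Delta(a_i)-\Delta(y)-\rho_i\big).$$

*The anchors.* Anchor $a_i$ jumps to $y$ at rate $2^{i+1}-1=\lambda_i+\frac12$. Adding $\mathcal LV_2$ and using $\alpha(K+1)=\frac12$, we get

$$\mathcal L(V_1+V_2)\le-V_1-\frac12V_2-\frac34\Delta(y)-\alpha\sum_i\lambda_i\rho_i+X.\tag8$$

*The errors.* The vector $U_{j,i}-S_{j,i}$ is the sum of a fresh estimation error, the vector $-e_{j,i}$, and, when $i=K_j$, the vector $\nabla H_j(y)-\nabla H_j(a_i)$. By (7) and the choice of $K_j$, the last has squared norm at most $6qL\rho_{j,i}\le6\mu4^i\rho_{j,i}/A$. Hence

$$X\le\frac{3\Lambda}2\sum_{j,i}\Big[\frac{v_{j,i}+\|e_{j,i}\|^2}{\mu2^i}+\frac{6\cdot2^i\rho_{j,i}}{A}\Big].$$

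Clock $i$ replaces $e_{j,i}$ by a fresh error. Slower clocks reset it to zero, and faster clocks leave it unchanged. Thus

$$\mathcal LV_3\le3\Lambda\sum_{j,i}\frac{v_{j,i}-\|e_{j,i}\|^2}{\mu2^i}.$$

Combining these two bounds with Lemma 3 gives

$$X+\mathcal LV_3\le-\frac12V_3+\frac{C\Lambda}{A}\Big[\sum_i2^i\rho_i+\Lambda(K+1)\epsilon+\Lambda\Delta(y)+\Lambda\Delta(a_0)\Big].\tag9$$

Now $\lambda_i\ge2^{i-1}$ and $K\lesssim\Lambda+\log C_0$. For $C_0$ large, (8) and (9) therefore yield

$$\mathcal LV\le-V/4+\epsilon.$$

Each ring increases the second moment of the state at most linearly, and the number of rings is Poisson. So Dynkin's formula applies. Lemmas 2 and 3 give $\mathbb EV\lesssim\kappa\epsilon$ at the start, and hence $\mathbb EV\lesssim\epsilon$ at virtual time $4\ln\kappa$. By convexity $\Delta(\hat x)\le2V_2$, and Lemma 2 completes the proof. □

### B. Proof of the Lower Bound in Theorem 1

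Fix an algorithm with deadline $T$, output sequence $c_0$, and expected error at most $\epsilon/32$ on every instance. We find a sequence $c$ that meets every demand in time $O(\Lambda^5T)$.

**Lemma 4.** *Every demand $(j,m,p)$ satisfies $P_{c_0,j}(m)\le8T$.*

*Proof.* By monotonicity, it suffices to treat the type I value of $m$ and the value $m=q^2\nu$. Suppose the claim fails. By Lemma 1(c), the past of the output contains at most $m/4$ jobs on clients $1,\dots,j$. We use dimension one and a uniform sign $s$.

*The type I value.* Choose a uniform set $O\subseteq\{1,\dots,j\}$ of size $\lceil j/m\rceil\le2j/m$. Then $|O|/N\ge1/(\kappa+\beta)$. Gradients are exact.

- If $\kappa\ge\beta$, the clients in $O$ hold $\frac L2(x-sD)^2$ and the others hold $0$.
- If $\kappa<\beta$, every client holds $\frac\mu2x^2$, and those in $O$ add $-s\frac{N\epsilon}{2|O|D}x$. The heterogeneity is at most $\frac{N\epsilon^2}{4|O|D^2}\le B$.

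In both cases, any fixed point has error at least $\epsilon/8$ on average over $s$. Consider the run in which $O$ is replaced by the empty set. With probability at least $1/2$, the past of its output avoids $O$. By causality, the true output is then the same for both signs. So the expected error is at least $\epsilon/16$, a contradiction.

*The value $m=q^2\nu$.* We may assume $\sigma>0$, since otherwise the previous case applies. Give clients $1,\dots,j$ the linear term $-s\frac{\epsilon}{2qD}x$ and Gaussian noise of variance $\sigma^2$.

- If $q\kappa\ge\frac12$, these clients also hold $\frac{\mu}{4q}x^2$ and the others hold $0$.
- Otherwise $q\beta\ge\frac12$, and every client also holds $\frac\mu2x^2$.

Assumptions 1–3 hold, and any fixed point again has average error at least $\epsilon/8$. Each job on clients $1,\dots,j$ contributes Kullback–Leibler divergence $1/(2m)$ between the two signs, and other jobs contribute none. By the chain rule and Pinsker's inequality, the two output laws are within total variation $1/4$. So the expected error is at least $3\epsilon/32$, a contradiction. □

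Let $Q\lesssim\Lambda^2$ be the number of demands. Set $\ell=\lceil\Lambda\rceil+2$ and $\Gamma=16Q\ell$. Call a demand *heavy* if $p>\Gamma$; it then has type II or III. If no demand is heavy, Lemma 4 gives $\mathcal T\le8\Gamma T$. Otherwise we build one instance for all heavy demands.

**Step 1: An interleaved chain.** For a heavy demand $\pi=(j,m,p)$, let $R_\pi$ be the power of two in $(p/(2\Gamma),\,p/\Gamma]$. Place a *block* of $\ell$ links at each position $i/R_\pi$, for $0\le i<R_\pi$. Order all blocks by position, breaking ties arbitrarily, and number the links $1,\dots,M$. Demand $\pi$ has $M_\pi=\ell R_\pi\le p/(16Q)$ links.

Each link $k$ has a set $O_k$ of *owners* and a *coin probability* $\theta_k$:

- For type II, $O_k$ is an independent uniform subset of $\{1,\dots,j\}$ of size $j/m$, and $\theta_k=1$.
- For type III, $O_k=\{1,\dots,j\}$ and $\theta_k=1/\max\{m,1\}$.

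Label each job by its sequence and its order within that sequence. Every label has an independent Bernoulli$(\theta_k)$ coin for each link $k$. A job *hits* link $k$ if its client is in $O_k$ and its coin is $1$. For either type, a fixed job on a client $n\le j$ hits with probability $1/\max\{m,1\}$, and jobs on other clients never hit.

Let $v_1,\dots,v_M$ be a uniformly random orthonormal family in $\mathbb R^d$. Let $s_k^2$ be the larger value of $D^2/(2QM_\pi)$ over the demands of links $k$ and $k+1$, using only link $M$ when $k=M$. Then $\sum_ks_k^2\le D^2$. Put $u_0=1$ and $u_k(x)=\langle v_k,x\rangle/s_k$.

Let $\psi_\gamma(a)=\max_{0\le b\le1}(ab-\gamma b^2/2)$. This function is convex and $1/\gamma$-smooth, has slope in $[0,1]$, vanishes for $a\le0$, and is at least $a-\gamma/2$. For a sufficiently small $\delta>0$, independent of $d$, set

$$\omega(x)=\psi_1(\|x\|/D-1),\qquad r(x)=\delta(1+\omega(x))\ge\frac{\delta\|x\|}{2D}.$$

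For a link $k$ of demand $\pi$, let $\gamma_k=1/(2QM_\pi)$ and define

$$\phi_k=\epsilon\,\psi_{\gamma_k}(u_{k-1}-u_k-r),\qquad F_n=2NM\epsilon\delta\,\omega+\sum_{k:\,n\in O_k}\frac N{|O_k|}\,\phi_k.\tag{10}$$

The *frontier* of $x$ is the largest $k\ge1$ with $|u_k(x)|>r(x)/2$, or $0$ if there is none. A reply is the gradient of (10) with one change. The term of the link $k$ just after the frontier, if present, is multiplied by the job's coin divided by $\theta_k$.

**Step 2: The instance is admissible.**

*Convexity.* The map $(a,b)\mapsto\psi_\gamma(a-b)+b$ is convex and nondecreasing in $b$. So $\phi_k+\epsilon\delta\omega$ is convex, and therefore $F_n$ is convex.

*Minimizer.* All $F_n$ are nonnegative and vanish at $x^*=\sum_ks_kv_k$, which has norm at most $D$. So Assumption 3 holds even with $B=0$.

*Smoothness.* We have $\|\nabla(u_{k-1}-u_k)\|^2\le4QM_\pi/D^2$. These gradients are orthogonal for links of equal parity. Up to a term that vanishes with $\delta$, the smoothness of $F_n$ is therefore at most

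$$\max_k\ \frac{32N}{|O_k|}\cdot\frac{\epsilon(QM_\pi)^2}{D^2}\le\max_k\frac{Np^2}{|O_k|}\cdot\frac{\epsilon}{8D^2}\le\frac L2.$$

The last step uses $Np^2/|O_k|\le4\kappa$, which holds for both types.

*Noise.* Replies are unbiased, and only type III links create noise. Its variance is at most

$$m\cdot\frac{\epsilon^2}{q^2}\cdot\frac{8QM_\pi}{D^2}\le\frac{mp\,\epsilon^2}{2q^2D^2}\le\sigma^2.$$

Finally, $\sum_k\gamma_k\le\frac12$ gives $F\ge2NM\epsilon\delta\omega+\epsilon(\frac34-u_M-Mr)$. For small $\delta$, it follows that

$$|u_M(x)|\le r(x)/2\quad\Longrightarrow\quad F(x)-F(x^*)\ge\epsilon/2.\tag{11}$$

**Step 3: Links are found in order.** Define levels of jobs recursively. The *past level* of a job is the largest level in its past, or $0$ if the past is empty. A job with past level $k-1$ that hits link $k$ has level $k$, and is called a *finder* of $k$. Any other job has level equal to its past level. Each sequence contains at most one finder of each link.

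Let *run $k$* be the execution, with the same seed, in which the links after $k$ are deleted and the frontier uses only $u_1,\dots,u_k$. Run $M$ is the true execution. Run $k$ uses only the vectors, owners and coins of links $1,\dots,k$.

Let $\mathcal G$ be the event that, for all $k<k'$, every query and the output of run $k$ satisfy $|u_{k'}|\le r/2$. Given $v_1,\dots,v_k$ and run $k$, the vector $v_{k'}$ is a uniform unit vector in a subspace of dimension $d-k$. The number of jobs is at most $W(T/t_N+1)$, whatever $d$ is. Since $r(x)\ge\delta\|x\|/(2D)$, a union bound gives $\Pr[\mathcal G]\ge7/8$ for large $d$.

**Lemma 5.** *On $\mathcal G$, a job of the true execution with past level at most $k$ also occurs in run $k$, with the same label, timing, client, point and past. If its level is at most $k$, its reply is also the same. The first statement holds for the output as well.*

*Proof.* We use induction on start time. Let the job have past level $k_0$. By the induction hypothesis and causality, it occurs in every run $k\ge k_0$. In particular it occurs in run $k_0$, so its point satisfies $|u_i|\le r/2$ for all $i>k_0$.

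Its frontier is therefore at most $k_0$, and is the same in all these runs. Links after $k_0+1$ have zero gradient at this point. Link $k_0+1$ also has zero gradient if the frontier is below $k_0$. If the frontier equals $k_0$, that link contributes only when the job hits it. So the reply agrees in all runs whose index is at least the level of the job. □

By Markov's inequality, the error is below $\epsilon/2$ with probability at least $15/16$. When this happens together with $\mathcal G$, Lemma 5 and (11) force the output to have past level $M$. There are then finders $J_1,\dots,J_M$ of links $1,\dots,M$, each in the past of the next, with $J_M$ in the past of the output.

**Step 4: Every block contains a slow step.** Consider a block of the demand $(j,m,p)$. Say that a job $J'$ *closely follows* a job $J$ on sequence $w$ if $J$ is in the past of $J'$, and $J'$ finishes less than $P_{w,j}(m)/8$ after $J$. By Lemma 1(c), at most $m/4$ jobs on clients $1,\dots,j$ closely follow any given job.

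For the first link $k$ of the block, let $Z_k$ be the set of labels of the finders of $k$ in run $k$. Then $|Z_k|\le W$. For each later link $k$ of the block, let $Z_k$ be the set of labels of the jobs of run $k-1$ that hit link $k$ and closely follow a job with label in $Z_{k-1}$.

Run $k-1$ and $Z_{k-1}$ are independent of the owners and coins of link $k$. Hence

$$\mathbb E|Z_k|\le\tfrac14\,\mathbb E|Z_{k-1}|.$$

There are at most $\sqrt\kappa$ blocks, and $W\sqrt\kappa\,4^{1-\ell}\le1/8$. So with probability at least $7/8$, the last set of every block is empty.

Fix an outcome in which this event, $\mathcal G$, and the error bound of Step 3 all hold. If every step $J_{k-1}\to J_k$ inside some block were close, Lemma 5 would place the label of its last finder in its last set. Thus every block contains a step that is not close. We call such a step *slow*.

**Step 5: One sequence serves all scales.** For $\xi\in[0,1)$ and a heavy demand $\pi$, let $I_\pi$ be the dyadic interval of length $1/R_\pi$ that contains $\xi$. The links positioned in $I_\pi$ are consecutive, and they include one block of $\pi$. Let $T_\pi$ be the time between the completions of the first and last of the corresponding finders $J_k$.

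For fixed $\pi$, these durations sum to at most $T$ over the $R_\pi$ intervals. So for uniform $\xi$, the mean of $\sum_\pi R_\pi T_\pi$ is at most $QT$. Fix $\xi$ such that $T_\pi\le QT/R_\pi$ for every heavy $\pi$.

The intervals $I_\pi$ are nested. Let $c$ be the sequence of a finder $J_k$ whose link lies in the smallest one.

For a heavy demand $\pi$, its block in $I_\pi$ has a slow step starting on some sequence $w$. This gives $P_{w,j}(m)\le8T_\pi$. The finders on $w$ and $c$ both belong to $I_\pi$, and they coincide or one is in the past of the other. Hence $h(c,w)\le T_\pi$. By Lemma 1(b),

$$p\,P_{c,j}(m)\le9p\,T_\pi\le18\,Q\Gamma\,T.$$

For any other demand, we have $h(c,c_0)\le T$. Lemma 4 and Lemma 1(b) then give $p\,P_{c,j}(m)\le9\Gamma T$.

Therefore $\mathcal T\le18Q\Gamma T\lesssim\Lambda^5T$. □

## References

[1] J. Zhou, Y. Zhao, Y. Xu, M. Xiao, J. Wu, and S. Zhang, "PSFL: Parallel-sequential federated learning with convergence guarantees," in *IEEE INFOCOM*, 2025.

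[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *NeurIPS*, 2023.

[4] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *NeurIPS*, 2018.

[5] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *COLT*, 2021.

[6] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[7] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *JMLR*, vol. 18, 2017.

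[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[9] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *STOC*, 2017.

[10] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[11] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[12] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *NeurIPS*, 2024.

[13] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[14] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

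[15] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[16] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *NeurIPS*, 2018.

[17] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *ALT*, 2020.

[18] M. Even et al., "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," in *NeurIPS*, 2021.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.
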